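# A short proof of the mean squared error expansion for covariate selection in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsushita and Otsu base a Mallows type covariate selection rule on approximate mean squared errors (MSEs) of the regression adjustment and cross-fitted estimators. We give a short elementary derivation under their assumptions: iid sampling, moment bounds, and a growth condition that keeps the number of covariates below $\sqrt n$. Their theorem, as stated, takes a few lines to prove but does not identify the MSE. We therefore also expand the actual unconditional MSE, excluding ill-conditioned designs whose probability vanishes faster than any power of $n$. This confirms their formula for the cross-fitted estimator and supplies a missing term for regression adjustment. Optimality of the selection rule follows under Li's summability condition on the candidates and, with heteroskedasticity, a uniform version of their condition on the estimated penalty.

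## 1. Introduction

Adjusting for baseline covariates can make a randomized experiment more precise (Lin, 2013), but every added covariate brings estimation noise. With many covariates, least squares adjustment also has a bias (Lei and Ding, 2021), which leave-one-out cross-fitting removes (Aronow and Middleton, 2013; Chiang, Matsushita and Otsu, 2023). Matsushita and Otsu (STICERD paper EM642, hereafter MO) ask which covariates should be used. Their answer rests on an MSE expansion, their Theorem 1, from which they obtain a selection rule and its optimality, their Theorem 2.

MO prove the expansion by splitting the squared error of each estimator into ten conditional moments, several of which are split again. They also use a matrix law of large numbers from Belloni et al. (2015). Our argument leaves the estimator intact. The cross-fitted error is the sum of two exactly uncorrelated terms, so its MSE is a constant plus a prediction risk plus one covariance. Deleting a second observation bounds that covariance. The regression adjustment estimator differs from the cross-fitted one by a single weighted sum of residuals. Only elementary moment inequalities and a binomial tail bound are needed.

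The closest earlier work is Wu and Gagnon-Bartsch (2018), whose finite population variance decomposition for leave-one-out estimators is the model for identity (14) below. Wager et al. (2016) also relate precision to prediction risk. Abadie et al. (2025) obtain an exact variance for a related estimator whose Gram matrix does not depend on the assignment, and Kelley and Wager (2026) compare second-order MSEs with a fixed number of covariates. What we add is a short treatment of the covariance and of the difference between the two estimators, in growing dimension and under MO's assumptions.

Three qualifications are needed. First, we prove MO's Theorem 1 as stated, but the statement remains true whatever formula is put in it. Its content comes from our expansion of the actual MSE. That expansion averages over the design, because its conditional version is false. Second, MO's formula for regression adjustment needs an extra term to describe the actual MSE. Third, their Theorem 2 requires a restriction on the candidate family, which they leave implicit in citing Li (1987). We do not treat their separate results on standard errors.

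Section 2 defines the estimators, Section 3 states the results, and Section 4 gives two counterexamples. Proofs are in the appendix.

## 2. Setup and estimator

Unit $i=1,\dots,n$ has potential outcomes $Y_i(0),Y_i(1)$, covariates $X_i$, and assignment $T_i\in\{0,1\}$ with fixed probability $\pi=\mathbb P(T_i=1)\in(0,1)$. We observe $Y_i=Y_i(T_i)$ and estimate $\mu=\mathbb E[Y(1)]$. The control mean is handled symmetrically.

An index $p$ selects a subvector $X_{(p)}$ of dimension $k_p$. We omit $p$ when only one model is involved. Put
$$Z=(1,X_{(p)}')',\qquad W_i=T_i/\pi,\qquad U_i=W_i-1,\qquad \kappa=\mathbb E[U_i^2]=(1-\pi)/\pi .$$
Let $\hat\beta$ be the least squares coefficient of $Y$ on $Z$ among treated units, and let $\hat\beta^{(i)}$ be the same coefficient computed without unit $i$. The two estimators are
$$\hat\mu^{\rm adj}=\frac1n\sum_{i}Z_i'\hat\beta,\qquad \hat\mu^{\rm cf}=\frac1n\sum_{i}\{W_iY_i-U_iZ_i'\hat\beta^{(i)}\}.\tag{1}$$
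They may take any value when a required inverse does not exist.

## 3. Optimal covariate selection

Write $g(X)=\mathbb E[Y(1)|X]$, $\epsilon=Y(1)-g(X)$ and $\sigma^2(X)=\mathbb E[\epsilon^2|X]$. Let $\Sigma=\mathbb E[ZZ']$ and $\beta=\Sigma^{-1}\mathbb E[Zg]$. The approximation error is $r=g-Z'\beta$, with $c^2=\mathbb E[r^2]$. Let $\xi$ be the supremum of the Euclidean norm of $X_{(p)}$. MO's assumptions are as follows.

**Assumption.**

1. The vectors $(Y_i(0),Y_i(1),T_i,X_i)$ are iid, and $T$ is independent of $(Y(0),Y(1),X)$. All coordinates have uniformly bounded fourth moments. The eigenvalues of $\Sigma$ are bounded away from zero and infinity.
2. The function $\sigma^2(X)$ is bounded away from zero and $\mathbb E[\epsilon^8|X]$ is bounded. Moreover $k\to\infty$, $\xi^2k\log k/n\to0$, and $\mathbb E[r^4]=o(nc^4)$, where $r=0$ is allowed.

Bold symbols stack the $n$ sample values. Let $D={\rm diag}(T_i)$ and $\Omega={\rm diag}(\sigma^2(X_i))$. Let $P$ and $P_1$ be the orthogonal projections on the column spaces of $\mathbf Z$ and $D\mathbf Z$. Then $M=D-P_1$ is also an orthogonal projection, and $M\mathbf Z=0$. Define
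$$S_1=\frac{\kappa}{n\pi}{\rm tr}(P_1\Omega),\qquad S_2=\frac{\kappa}{n\pi}\mathbf r'M\mathbf r,\qquad S_3=\frac{\kappa^2}{n}\Big(\sum_iP_{ii}r_i\Big)^2 .$$
Also put $\psi_i=W_i\epsilon_i+g_i-\mu$, $\Psi=n^{-1/2}\sum_i\psi_i$ and $V=\mathbb E[\Psi^2|D,\mathbf X]$. These three do not depend on $p$.

Following Donald and Newey (2001), MO say that $S^m$ is the dominant $p$-dependent part of the MSE if there are $\hat Q^m,\hat R^m,T^m$ with
$$n(\hat\mu^m-\mu)^2=\hat Q^m+\hat R^m,\qquad \mathbb E[\hat Q^m|D,\mathbf X]=V+S^m+T^m,\qquad \frac{\hat R^m+T^m}{S^m}\overset p\to0 .\tag{2}$$
We read $0/0$ as $0$. To describe the actual MSE, let $\rho=Z'\Sigma^{-1}Z$, and let $\sigma_*^2=Z'\Sigma^{-1}\mathbb E[Z\sigma^2]$ be the linear projection of $\sigma^2(X)$ on $Z$. Set
$$s_1=\frac{\kappa}{n\pi}\mathbb E[\rho\sigma^2],\qquad s_2=\kappa c^2,\qquad s=s_1+s_2,\qquad s_*=\frac{2\kappa}{n\pi}\mathbb E[\rho\sigma_*^2].$$
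Least squares need not have finite moments, so we work on the event
$$\mathcal E=\Big\{\frac1n\sum_iW_iZ_iZ_i'\succeq\frac12\Sigma\Big\}.$$

**Theorem 1.** *Let Assumptions 1–2 hold.*

*(i) (MO's Theorem 1.) Decomposition (2) holds with $S^{\rm cf}=S_1+S_2$ and with $S^{\rm adj}=S_3-S_1+S_2$.*

*(ii) For every $a>0$ we have $\mathbb P(\mathcal E^c)=O(n^{-a})$. Furthermore,*
$$n\,\mathbb E[(\hat\mu^{\rm cf}-\mu)^21_{\mathcal E}]=\mathbb E[\psi^2]+s_1+s_2+o(s),\tag{3}$$
$$n\,\mathbb E[(\hat\mu^{\rm adj}-\mu)^21_{\mathcal E}]=\mathbb E[\psi^2]-s_1+s_2+s_*+o(s),\tag{4}$$
$$S_1=s_1+o_p(s),\qquad S_2=s_2+o_p(s),\qquad S_3=o_p(s).\tag{5}$$

Definition (2) controls the remainder only in probability, so an arbitrary mean can be placed on a rare event. Our proof of (i) does this, and it works for any $S^m$ that is a function of $(D,\mathbf X)$. That such approximations need separate justification as moments is an old concern (see Sargan, 1974).

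Part (ii) provides that justification for the cross-fitted estimator. By (3) and (5), $S^{\rm cf}$ does measure the $p$-dependent part of its MSE. For regression adjustment, $S^{\rm adj}$ omits $s_*$, which can be as large as the terms retained. Under homoskedasticity $s_*=2s_1$, so the sign of $s_1$ is reversed and both estimators have the same MSE up to $o(s)$. This agrees with the classical cost of irrelevant covariates (Cox and McCullagh, 1982). A related interaction of leverage and heteroskedasticity appears in Kelley and Wager (2026).

We turn to selection. Let $\mathcal P_n$ be a nonrandom family of subsets of a finite full list of covariates. Let $\hat\epsilon_i$ be the treated residuals from the full list, and let $n_1=\sum_iT_i$. MO minimize
$$\hat S(p)=\frac1{n_1}\Big\{\sum_iT_i(Y_i-Z_{(p)i}'\hat\beta_{(p)})^2+2\hat t(p)\Big\}.$$
The minimizer $\hat p_{\rm hom}$ uses $\hat t(p)=\hat\sigma^2k_p$, where $\hat\sigma^2=n_1^{-1}\sum_iT_i\hat\epsilon_i^2$. The minimizer $\hat p$ uses
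$$\hat t(p)={\rm tr}\Big\{\Big(\frac1{n_1}\sum_iT_i\hat\epsilon_i^2Z_{(p)i}Z_{(p)i}'\Big)\Big(\frac1n\sum_iZ_{(p)i}Z_{(p)i}'\Big)^{-1}\Big\}.$$

**Theorem 2.** *Let Assumptions 1–2 hold for the full list, and let*
$$\sum_{p\in\mathcal P_n}\{nS^{\rm cf}(p)\}^{-2}\overset p\to0 .\tag{6}$$

*(i) If $\sigma^2(X)$ is constant, then $S^{\rm cf}(\hat p_{\rm hom})/\min_pS^{\rm cf}(p)\overset p\to1$.*

*(ii) If the second penalty satisfies $\max_p|\hat t(p)-{\rm tr}(P_{1(p)}\Omega)|/\{n_1S^{\rm cf}(p)\}\overset p\to0$, then $S^{\rm cf}(\hat p)/\min_pS^{\rm cf}(p)\overset p\to1$.*

Condition (6) is Li's (1987) summability condition. It holds whenever $\sum_pk_p^{-2}\to0$. For a fixed finite set of indices with each $k_p\to\infty$, it is therefore automatic, the condition in (ii) is MO's, and we recover their Theorem 2. Nested families with $\min_pk_p\to\infty$ also satisfy (6).

The proof writes out the argument of Li (1987) and Andrews (1991), and we claim no novelty for it. It avoids one step in MO's proof, the consistency of $\hat\sigma^2$, which can fail when the full model is misspecified.

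## 4. Examples

In both examples the coordinates of $X$ are independent random signs, $\epsilon\sim N(0,1)$ is independent of $X$, and Assumptions 1–2 hold. The claims are verified in Appendix A.3.

**Example 1 (averaging over the design is necessary).** Let $g$ be the product of the first two coordinates, and use the first $\lfloor n^{1/4}\rfloor$ coordinates as covariates. For both estimators $S^m\overset p\to\kappa$, whereas $n\mathbb E[(\hat\mu^m-\mu)^21_{\mathcal E}|D,\mathbf X]-V$ has a nondegenerate limit law. Thus the conditional MSE is not $V+S^m+o_p(S^m)$.

**Example 2 (the candidates must be restricted).** Let $g(x)=\sum_j2^{-j}x_j$, $k_0=\lfloor n^{1/4}\rfloor$ and $K=\lfloor n^{1/3}\rfloor$. Take every $p$ with $\{1,\dots,k_0\}\subset p\subset\{1,\dots,K\}$. Then the ratio in Theorem 2(i) diverges in probability.

## Appendix A. Mathematical appendix

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|x\|_q=(\mathbb E|x|^q)^{1/q}$, and $a\lesssim b$ for $a=O(b)$. Throughout, $n$ is large. Replacing $Z$ by $\Sigma^{-1/2}Z$, we assume $\Sigma=I$, so $\rho=|Z|^2$. With $d=k+1$ and $\zeta=\sup|Z|$, the assumptions give
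$$d\le\zeta^2,\qquad \frac{\zeta^2d\log d}{n}\to0,\qquad \mathbb E|Z|^4\lesssim d^2,\qquad s\asymp\frac dn+c^2 .\tag{7}$$

Put $u_i=\epsilon_i+r_i$. For a set $J$ of at most two deleted units, define
$$G_J=\frac1n\sum_{j\notin J}W_jZ_jZ_j',\qquad w_J=\frac1n\sum_{j\notin J}W_jZ_ju_j,\qquad b_J=\Gamma_Jw_J,$$
where $\Gamma_J=G_J^{-1}$ if $G_J\succeq I/4$ and $\Gamma_J=0$ otherwise. These objects are independent of the units in $J$. We omit $J$ when it is empty.

On $\mathcal E$ every $G_J\succeq I/4$, because $\zeta^2/n\to0$. So on $\mathcal E$ we have $b=\hat\beta-\beta$ and $b_i=\hat\beta^{(i)}-\beta$. Subtracting normal equations gives, on $\mathcal E$, the usual deletion formulas
$$b_1-b_{12}=\frac{W_2}{n}\Gamma_1Z_2(u_2-Z_2'b_{12}),\qquad b-b_i=\frac{W_i}{n}\Gamma_iZ_i(u_i-Z_i'b).\tag{8}$$
For independent centered vectors or matrices $x_j$, expanding the fourth power gives
$$\mathbb E\Big|\sum_jx_j\Big|^4\le3\Big(\sum_j\mathbb E|x_j|^2\Big)^2+\sum_j\mathbb E|x_j|^4 .\tag{9}$$

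**Lemma 1.** *Under Assumptions 1–2, $\mathbb P(\mathcal E^c)=O(n^{-a})$ for all $a>0$, and*
$$\|G_J-I\|_2\lesssim d/\sqrt n,\qquad \|G_J-I\|_4\to0 .\tag{10}$$
*If $f=f(X)$ satisfies $\mathbb E[Zf]=0$, $\mathbb E f^2\le\theta^2$ and $\mathbb Ef^4\le n\theta^4$, then*
$$\|\mathbf f\|_4\lesssim\sqrt n\,\theta,\qquad \Big\|\frac1n\sum_{j\notin J}W_jZ_jf_j\Big\|_4\lesssim\frac{\zeta\theta}{\sqrt n},\qquad \|1_{\mathcal E}P_1\mathbf f\|_4\lesssim\zeta\theta .\tag{11}$$
*In particular, (11) holds for $f=r$ with $\theta=c$.*

*Proof.* The centered matrix $WZZ'-I$ has second moment $O(d^2)$ and fourth moment $O(\zeta^4d^2)$. Also $|\mathbb EG_J-I|\le2\sqrt d/n$. This gives the first part of (10), and (9) gives $\|G_J-I\|_4^4\lesssim d^4/n^2+\zeta^4d^2/n^3\to0$.

The first bound in (11) follows from $\mathbb E(\sum_if_i^2)^2\le n^2\theta^4+n\mathbb Ef^4$, and the second from (9). The third follows from the second, since on $\mathcal E$ we have $|P_1\mathbf f|^2\le2n\pi|n^{-1}\sum_jW_jZ_jf_j|^2$.

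To bound $\mathbb P(\mathcal E^c)$ we use the blocking device from median-of-means estimation. Form $N=\lfloor n/L\rfloor$ disjoint blocks of length $L=\lceil Cd^2\rceil$. For a large constant $C$, Chebyshev's inequality shows that each block average of $WZZ'$ is $\succeq\frac34I$ with probability at least $0.9$. By Hoeffding's binomial bound, at least $0.8N$ blocks have this property, except with probability $e^{-N/50}$. In that case $G\succeq0.6(NL/n)I\succeq I/2$. Finally, $N\asymp n/d^2$ and $N/\log n\to\infty$. The latter is clear if $d\le n^{1/4}$, and otherwise follows from $d^2\log d/n\to0$. ∎

By Cauchy–Schwarz, a variable $F$ whose $L^2$ norm grows at most polynomially satisfies
$$\mathbb E[|F|1_{\mathcal E^c}]=O(n^{-a})\quad\text{for all }a>0.\tag{12}$$
The variables introduced below are defined on the whole sample space. They have polynomially bounded $L^4$ norms, because $|Z|\le\zeta$, $0\preceq\Gamma_J\preceq4I$ and $\mathbb EY(1)^4\lesssim1$. We may therefore use identities valid on $\mathcal E$ when computing their second moments and cross moments. The resulting errors are $O(n^{-a})$ and are negligible, since $s\gtrsim1/n$.

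### A.1. Proof of Theorem 1

#### A.1.1. Proof of (3)

Let $e_i=r_i-Z_i'b_i$, which on $\mathcal E$ is the prediction error $g_i-Z_i'\hat\beta^{(i)}$. By (1), on $\mathcal E$,
$$\sqrt n(\hat\mu^{\rm cf}-\mu)=\Psi+A,\qquad A=\frac1{\sqrt n}\sum_iU_ie_i .\tag{13}$$
The variable $e_i$ involves neither $T_i$ nor $\epsilon_i$. Averaging over $T_i$ gives $\mathbb E[\psi_jU_ie_i]=0$ for $j\ne i$, and also $\mathbb E[(g_i-\mu)U_ie_i]=0$. Averaging over $\epsilon_i$ gives $\mathbb E[W_i\epsilon_iU_ie_i]=0$. Hence $\mathbb E[\Psi A]=0$, and exactly
$$\mathbb E(\Psi+A)^2=\mathbb E\psi^2+\kappa\,\mathbb Ee_1^2+(n-1)\,\mathbb E[U_1U_2e_1e_2].\tag{14}$$

*The prediction risk.* Since $\mathbb E[Zu]=0$ and $\mathbb E[\rho r^2]\le\zeta^2c^2$,
$$\|w_J\|_2^2=\frac{n-\#J}{n^2\pi}\,\mathbb E[\rho(\sigma^2+r^2)]=\frac{s_1}{\kappa}+o(s).$$
Applying (9) to the $\epsilon$ part of $w_J$ and (11) to its $r$ part gives $\|w_J\|_4\lesssim\sqrt{d/n}+\zeta c/\sqrt n\lesssim\sqrt s$. On $\mathcal E$ we have $b_J-w_J=\Gamma_J(I-G_J)w_J$, so (10) and Hölder's inequality give $\|b_J-w_J\|_2=o(\sqrt s)$.

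If $i\in J$, then $b_J$ is independent of unit $i$. Using $\mathbb E[Zr]=0$ and $\mathbb E[ZZ']=I$, we obtain
$$\kappa\,\mathbb E(r_i-Z_i'b_J)^2=\kappa(c^2+\|b_J\|_2^2)=s+o(s).\tag{15}$$
In particular, $\kappa\mathbb Ee_1^2=s+o(s)$.

*The covariance.* We take differences as in Efron and Stein (1981). Put $\tilde e_i=r_i-Z_i'b_{12}$ for $i=1,2$. Each of $\tilde e_1e_2$, $e_1\tilde e_2$ and $\tilde e_1\tilde e_2$ is free of $T_1$ or of $T_2$, and is thus orthogonal to $U_1U_2$. Therefore
$$\mathbb E[U_1U_2e_1e_2]=\mathbb E[U_1U_2(e_1-\tilde e_1)(e_2-\tilde e_2)].$$
By (8), on $\mathcal E$,
$$e_1-\tilde e_1=-n^{-1}W_2(Z_1'\Gamma_1Z_2)(\epsilon_2+\tilde e_2),$$
and symmetrically for $e_2-\tilde e_2$. Substitute these expressions using (12). The terms containing $\epsilon_1$ or $\epsilon_2$ have mean zero, because these errors are conditionally independent and centered and appear in no other factor. By Cauchy–Schwarz and symmetry, the remaining term is at most a constant times
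$$\frac1{n^2}\mathbb E[(Z_1'\Gamma_1Z_2)^2\tilde e_2^2]=\frac1{n^2}\mathbb E[|\Gamma_1Z_2|^2\tilde e_2^2]\le\frac{16\zeta^2}{n^2}\mathbb E\tilde e_2^2\lesssim\frac{\zeta^2s}{n^2}.$$
The equality averages over $Z_1$, which is independent of $(\Gamma_1,Z_2,\tilde e_2)$. The last step is (15). So the final term of (14) is $o(s)$. This proves (3) and shows that $\mathbb EA^2=s+o(s)$. ∎

#### A.1.2. Proof of (4)

The treated residuals sum to zero, so $\hat\mu^{\rm adj}=n^{-1}\sum_i\{W_iY_i-U_iZ_i'\hat\beta\}$. Apply the second formula in (8), noting that $U_iW_i=\kappa W_i$. On $\mathcal E$ this gives
$$\sqrt n(\hat\mu^{\rm adj}-\mu)=\Psi+A-B,\qquad B=\frac{\kappa}{\sqrt n}\mathbf h'M(\boldsymbol\epsilon+\mathbf r),\qquad h_i=\frac{W_i}nZ_i'\Gamma_iZ_i .$$

Let $\ell_i=W_i|Z_i|^2/n$, so that $0\le h_i\le4\ell_i$. By (7), $\|\boldsymbol\ell\|_2\lesssim d/\sqrt n$ and $\|\boldsymbol\ell\|_4^4\lesssim d^4/n^2+\zeta^4d^2/n^3\to0$. Conditioning on $(D,\mathbf X)$ for the $\epsilon$ part of $B$, and using (11) for the $r$ part,
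$$\|B\|_2\lesssim n^{-1/2}(\|\boldsymbol\ell\|_2+\|\boldsymbol\ell\|_4\|\mathbf r\|_4)\lesssim d/n+o(c)=o(\sqrt s).$$
Consequently
$$\mathbb E(\Psi+A-B)^2=\mathbb E\psi^2+s-2\mathbb E[\Psi B]+o(s).\tag{16}$$
With $\Psi_g=n^{-1/2}\sum_i(g_i-\mu)$, averaging over $\boldsymbol\epsilon$ gives
$$\mathbb E[\Psi B]=\frac{\kappa}{n\pi}\mathbb E[\mathbf h'M\boldsymbol\sigma^2]+\frac{\kappa}{\sqrt n}\mathbb E[\Psi_g\,\mathbf h'M\mathbf r].\tag{17}$$

One bound handles both terms. Since $\Gamma_1$ is independent of unit 1, (10) gives
$$\|\mathbf h-\boldsymbol\ell\|_2^2\le\frac{\zeta^2}{n\pi}\mathbb E|(\Gamma_1-I)Z_1|^2=\frac{\zeta^2}{n\pi}\|\Gamma_1-I\|_2^2\lesssim\frac{\zeta^2d^2}{n^2}.$$
For $f$ as in Lemma 1, write $\mathbf h'M\mathbf f-\boldsymbol\ell'\mathbf f=(\mathbf h-\boldsymbol\ell)'M\mathbf f-\boldsymbol\ell'P_1\mathbf f$. Hölder's inequality and (11) yield
$$\|1_{\mathcal E}(\mathbf h'M\mathbf f-\boldsymbol\ell'\mathbf f)\|_{4/3}\lesssim\zeta d\,\theta/\sqrt n.\tag{18}$$

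For the first term of (17), take $f=\sigma^2-\sigma_*^2$. Then $\mathbb E[Zf]=0$, $\mathbb Ef^2\lesssim1$ and $|f|\lesssim\zeta$, so a constant $\theta$ is admissible. Since $M\boldsymbol\sigma^2=M\mathbf f$, (18) gives $\mathbb E[\mathbf h'M\boldsymbol\sigma^2]=\mathbb E[\rho f]+o(d)$. The first term is therefore $s_1-s_*/2+o(s)$.

For the second term, take $f=r$. By (9), $\|\Psi_g\|_4\lesssim1$. By independence of the units,
$$|\mathbb E[\Psi_g\,\boldsymbol\ell'\mathbf r]|=n^{-1/2}|\mathbb E[(g-\mu)|Z|^2r]|\le n^{-1/2}\zeta\,\|g-\mu\|_4\|Z\|_4\,c\lesssim\zeta\sqrt{d/n}\;c .$$
Together with (18), this bounds the second term by a constant times
$$\frac{\zeta dc}{n}=\sqrt{\frac{\zeta^2d}{n}}\cdot c\sqrt{\frac dn}=o(s).$$
Substituting in (16) proves (4). ∎

#### A.1.3. Proof of (5)

On $\mathcal E$ we have $P_{1,ii}=W_iZ_i'G^{-1}Z_i/n$, so $|P_{1,ii}-\ell_i|\le2|G-I|\ell_i$. The sum $\sum_i\ell_i\sigma^2(X_i)$ has mean $\mathbb E[\rho\sigma^2]\asymp d$ and variance $O(d^2/n)$. With (10), this gives $S_1=s_1(1+o_p(1))$.

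Next, $\mathbf r'D\mathbf r/(n\pi)$ has mean $c^2$ and variance $O(\mathbb Er^4/n)=o(c^4)$. By (11), $|P_1\mathbf r|^2/n=O_p(\zeta^2c^2/n)$. Hence $S_2=s_2+o_p(s)$.

Finally, on $\mathcal E$ we have $\mathbf Z'\mathbf Z\succeq n\pi I/2$, so $\max_iP_{ii}\lesssim\zeta^2/n$. As $\sum_iP_{ii}=d$, Cauchy–Schwarz gives $S_3\lesssim(\zeta^2d/n)|\mathbf r|^2/n=o_p(s)$. ∎

#### A.1.4. Proof of (i)

All expectations and probabilities in this paragraph are conditional on $X$. The inequality $\sigma^2\le(\mathbb E|\epsilon|)^{2/3}(\mathbb E\epsilon^4)^{1/3}$ bounds $\mathbb E|\epsilon|$ away from zero. Since $\epsilon$ is centered, $\frac12\mathbb E|\epsilon|\le\sigma\,\mathbb P(\pm\epsilon>0)^{1/2}$ for either sign. Thus $\mathbb P(\epsilon>0)\in[\delta,1-\delta]$ for a constant $\delta>0$.

It follows that $\mathcal H=\{\epsilon_i>0\text{ for all }i\}$ satisfies $\delta^n\le\mathbb P(\mathcal H|D,\mathbf X)\le(1-\delta)^n$. With $\Lambda=n(\hat\mu^m-\mu)^2$, set
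$$\hat Q^m=\Lambda1_{\mathcal E}+\frac{1_{\mathcal H}}{\mathbb P(\mathcal H|D,\mathbf X)}\big\{V+S^m-\mathbb E[\Lambda1_{\mathcal E}|D,\mathbf X]\big\},\qquad \hat R^m=\Lambda-\hat Q^m,\qquad T^m=0 .$$
Then $\mathbb E[\hat Q^m|D,\mathbf X]=V+S^m$. Also $\hat R^m=0$ on $\mathcal E\setminus\mathcal H$, whose probability tends to one. This is (2). ∎

### A.2. Proof of Theorem 2

We use the following case of Whittle (1960, Theorem 2). If the $\epsilon_i$ are independent and centered with $\mathbb E\epsilon_i^8\le C$, then every nonrandom matrix $H$ satisfies
$$\mathbb E(\boldsymbol\epsilon'H\boldsymbol\epsilon-\mathbb E\boldsymbol\epsilon'H\boldsymbol\epsilon)^4\le C'|H|^4,$$
where $C'$ depends only on $C$.

Work on the event $\mathcal E$ for the full list, so that every candidate has full rank. Put
$$t(p)={\rm tr}(P_{1(p)}\Omega),\qquad R(p)=|M_{(p)}\mathbf g|^2+t(p)=n\pi S^{\rm cf}(p)/\kappa .$$
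Then $R(p)\gtrsim k_p+1=|P_{1(p)}|^2$. Expanding the residual sum of squares gives
$$n_1\hat S(p)-\boldsymbol\epsilon'D\boldsymbol\epsilon=R(p)+\Delta(p)+2\{\hat t(p)-t(p)\},\tag{19}$$
where $\Delta(p)=2\boldsymbol\epsilon'M_{(p)}\mathbf g-\{\boldsymbol\epsilon'P_{1(p)}\boldsymbol\epsilon-t(p)\}$. By (9) and Whittle's inequality, $\mathbb E[\Delta(p)^4|D,\mathbf X]\lesssim R(p)^2$. Hence
$$\mathbb E\Big[\max_p\frac{\Delta(p)^4}{R(p)^4}\,\Big|\,D,\mathbf X\Big]\lesssim\sum_pR(p)^{-2}\overset p\to0,$$
and so $\max_p|\Delta(p)|/R(p)\overset p\to0$.

We next show that $\max_p|\hat t(p)-t(p)|/R(p)\overset p\to0$. In (ii) this is the hypothesis. In (i), let $y=|M_{\rm all}\mathbf g|^2$, which is at most $R(p)$ for every $p$. We have
$$n_1\hat\sigma^2=\boldsymbol\epsilon'D\boldsymbol\epsilon-\boldsymbol\epsilon'P_{1,\rm all}\boldsymbol\epsilon+2\boldsymbol\epsilon'M_{\rm all}\mathbf g+y=n_1\sigma^2+O_p(\sqrt n+k_{\rm all}+y).$$
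Since $t(p)=\sigma^2(k_p+1)$, uniformly in $p$,
$$\frac{|\hat t(p)-t(p)|}{R(p)}\le\frac{k_p}{R(p)}\,o_p(1)+\frac{k_p}{n}\frac{y}{R(p)}\,O_p(1)+\frac{\sigma^2}{R(p)}=o_p(1),$$
where (6) handles the last term.

The right side of (19) thus lies between $(1-\eta)R(p)$ and $(1+\eta)R(p)$ for all $p$, for some $\eta=o_p(1)$. When $\eta<1$, any minimizer of $\hat S$ has $R\le\frac{1+\eta}{1-\eta}\min_pR(p)$. ∎

### A.3. Verification of the examples

*Example 1.* Here $r=g$ and $c=1$, so (5) gives $S^m\overset p\to\kappa$. Put $A_0=n^{-1/2}\sum_iU_ir_i$. As in A.1.1, $\mathbb E[AA_0]=\kappa\mathbb E[e_1r_1]=\kappa=\mathbb EA_0^2$. Since $\mathbb EA^2\to\kappa$, we get $\|A-A_0\|_2\to0$. Also $\|B\|_2\to0$. Hence, for both estimators,
$$n\mathbb E[(\hat\mu^m-\mu)^21_{\mathcal E}|D,\mathbf X]-V=2\Psi_gA_0+A_0^2+o_p(1).$$
The pair $(\Psi_g,A_0)$ converges to independent normals with variances $1$ and $\kappa$, so the limit is nondegenerate.

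This also locates a gap in MO's proof. Their term $Q_2$ in Appendix A.1.2 is $n^{-1}\{\mathbf U'(I-P)\mathbf r\}^2$. Here $|P\mathbf r|^2=o_p(n)$, so $Q_2=A_0^2+o_p(1)$, which is not $S_2+o_p(1)$.

*Example 2.* Every candidate has $|r|\le2^{-k_0}$. Uniformly in $p$, therefore, $R(p)=k_p+1+o(1)$ on $\mathcal E$ and $\boldsymbol\epsilon'M_{(p)}\mathbf g=o_p(1)$. Also $\hat\sigma^2\overset p\to1$.

For the full list, write $(n\pi)^{-1/2}\mathbf Z'D\boldsymbol\epsilon=G^{1/2}z$ with $z\sim N(0,I_{K+1})$. Since $|G-I|=o_p(1)$, (19) becomes
$$n_1\hat S(p)-\boldsymbol\epsilon'D\boldsymbol\epsilon=\sum_{j\in p}(2-z_j^2)+o_p(K),$$
uniformly in $p$. The minimum over the candidates is $-\alpha K+o_p(K)$, where $\alpha=\mathbb E(z_1^2-2)_+>0$. So the selected model satisfies $\sum_{j\in\hat p_{\rm hom}}z_j^2\ge\alpha K+o_p(K)$. As $\sum_jz_j^4=3K+o_p(K)$, Cauchy–Schwarz gives $k_{\hat p_{\rm hom}}\ge(\alpha^2/3+o_p(1))K$. The minimum of $R$ is $k_0+1+o(1)$, and $K/k_0\to\infty$. This is the known overfitting of Mallows' criterion in large families (Birgé and Massart, 2007).

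## References

Abadie, A., M. Ghadiri, A. Jadbabaie and M. JafariNodeh (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *Journal of Econometrics* 47, 359–377.

Aronow, P. M. and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1, 135–154.

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *Journal of Econometrics* 186, 345–366.

Birgé, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* 138, 33–73.

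Chiang, H. D., Y. Matsushita and T. Otsu (2023). Regression adjustment in randomized controlled trials with many covariates. arXiv:2302.00469.

Cox, D. R. and P. McCullagh (1982). Some aspects of analysis of covariance. *Biometrics* 38, 541–561.

Donald, S. G. and W. K. Newey (2001). Choosing the number of instruments. *Econometrica* 69, 1161–1191.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Kelley, A. and S. Wager (2026). Higher-order asymptotics of regression-adjusted estimators in randomized trials. arXiv:2610.32023.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics* 15, 958–975.

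Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics* 7, 295–318.

Matsushita, Y. and T. Otsu. Optimal covariate selection and higher-order accurate inference for randomized experiments. STICERD Econometrics paper EM642, London School of Economics.

Sargan, J. D. (1974). The validity of Nagar's expansion for the moments of econometric estimators. *Econometrica* 42, 169–176.

Wager, S., W. Du, J. Taylor and R. Tibshirani (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences* 113, 12673–12678.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5, 302–305.

Wu, E. and J. A. Gagnon-Bartsch (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42, 458–488. arXiv:1708.01229.
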